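\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}
\title{The Possible Scaling Exponents of\\ Binary Freshness in Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source whose information changes at rate $\lambda_e$ updates $n$ nodes uniformly at total rate $\lambda$, and each node gossips at total rate at most $\lambda$, all according to independent Poisson processes. With $\rho=\lambda_e/\lambda$, the binary freshness is known to be $n^{-1+o(1)}$ in a ring and $n^{-\min\{\rho,1\}+o(1)}$ in a fully connected network. We ask which other laws $n^{-\phi(\rho)+o(1)}$ the average freshness can follow. We show that a function $\phi$ occurs if and only if it is concave and lies between these two exponents. For regular networks whose degree tends to infinity as $n^{x+o(1)}$, the only further restriction is $\phi(\rho)\leq 1-x(1-\rho)$ for $\rho<1$. Each of these laws is attained by connected vertex-transitive networks, however slowly the degree grows. Circulant networks attain all of them when the degree is $\omega(\log n)$, and only the law of the ring when it is $o(\log n)$. Our main tool is a formula for the freshness exponent of equal, fully connected clusters that are joined according to an arbitrary graph. It holds for $\rho\leq1$ when a vanishing fraction of each node's gossip leaves its cluster and adjacent clusters communicate at total rate at least $\lambda/2$.
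\end{abstract}

\section{Introduction}\label{sect:intro}
A node that tracks a changing source can be judged by the age of its information \cite{Kaul12}, by the number of versions it has missed \cite{Yates21}, or by whether its copy is current. The last criterion gives the binary freshness metric, which has been used for web crawling and caching \cite{Cho03, Bastopcu21}. Bastopcu, Buyukates and Ulukus \cite{BBU21} bring this metric to gossip networks and evaluate it for three topologies. Let $\rho$ be the ratio of the rate of change of the source to the update rate of a node. They find that the freshness has order $n^{-1}$ in disconnected and ring networks for every $\rho$. In a fully connected network, it has order $n^{-\rho}$ for $\rho<1$, $\frac{\log n}{n}$ for $\rho=1$, and $n^{-1}$ for $\rho>1$.

This result has no counterpart for the version age, where $\rho$ is only a multiplicative constant. For binary freshness, $\rho$ enters the exponent, so the scaling law of a topology is a whole function $\phi(\rho)$. Reference \cite{BBU21} exhibits the functions $1$ and $\min\{\rho,1\}$. Our aim is to find all the others. For instance, can the exponent change its form at a point other than $\rho=1$, or at several points, or vary smoothly? Can this happen when all nodes are alike? How much does the number of neighbors determine?

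The closest earlier works concern the age. Its scaling is studied for fully connected, ring and clustered networks in \cite{Yates21, Buyukates21}, and for grids, generalized rings and hypercubes in \cite{Srivastava24}; see also the survey \cite{Kaswan23}. Maranzatto and Michelen \cite{Maranzatto24} identify the age with a first passage time, a representation that we also use. They show that bounded degree graphs attain every age exponent in $(0,\frac12)$, while the only positive exponents for balls in an infinite vertex-transitive graph are reciprocals of integers. Sharp asymptotics for first passage times are known for hypercubes and other Cartesian powers \cite{Fill93, Martinsson18}, and for a class of kernels with a spectral gap \cite{Dey26}. These works do not address the possible exponents of binary freshness.

In this work, we first show that every scaling law is concave and lies between $\min\{\rho,1\}$ and $1$, and that a regular network of degree $n^{x+o(1)}$ obeys one more linear bound (Theorem~\ref{thm:necessary}). Our main result is the converse. For any prescribed degree of this form that tends to infinity, every function allowed by these conditions is the law of some connected vertex-transitive networks (Theorem~\ref{thm:main}). Thus, symmetry places no restriction on the exponent. For circulant networks, which include the three topologies of \cite{BBU21}, the same holds when the degree is $\omega(\log n)$, while degree $o(\log n)$ forces the law of the ring (Theorem~\ref{thm:circulant}). We also show that in vertex-transitive networks the freshness is of larger order than $n^{-1}$ at a transition into the regime $\phi=1$ (Theorem~\ref{thm:threshold}).

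The constructions rest on a formula for clustered networks in which the end-nodes spend a small part of their rate on other clusters (Theorem~\ref{thm:cluster}). The formula needs no symmetry. It says that a packet moves between two clusters in a time close to the negative logarithm of a sum over walks. Such logarithmic distances were proposed for epidemics among cities, on the basis of approximations and simulations, in \cite{Gautreau08, Brockmann13}, and the sum over all walks appears in \cite{Iannelli17}. Here, we prove bounds that are uniform in the number of clusters and in the graph that joins them.

\section{Scaling Laws in Arbitrarily\\ Connected Networks}\label{sect:arbitrary}
We use the model of \cite{BBU21} and choose the unit of time so that $\lambda=1$. The information at the source changes at rate $\rho>0$. The source updates each of the $n$ nodes at rate $\frac1n$. Node $i$ updates node $j\neq i$ at rate $\lambda_{ij}$, where $\sum_j\lambda_{ij}\leq 1$. All of these are independent Poisson processes, and a node keeps the newest version it has received. Let $F_j$ be the steady state probability that node $j$ holds the current version, and let $F=F(\rho)=\frac1n\sum_jF_j$. The rates $\lambda_{ij}$ do not depend on $\rho$.

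A network is \emph{$d$-regular} if it is given by a simple undirected $d$-regular graph, with $\lambda_{ij}=\frac1d$ for neighbors and $\lambda_{ij}=0$ otherwise. A regular network is \emph{symmetric} if the graph is vertex-transitive, in which case $F_j=F$ for all $j$. It is \emph{circulant} if the nodes can be labeled by $\Z_n$ so that adjacency of $i$ and $j$ depends only on $i-j$. A sequence of networks with $n\to\infty$ has the \emph{scaling law} $\phi$ if
\begin{align}
 F(\rho)=n^{-\phi(\rho)+o(1)}\quad\text{for every fixed }\rho>0.
\end{align}
Logarithms are natural, $y^+=\max\{y,0\}$, and $\log^+y=(\log y)^+$.

A \emph{chain} is a sequence of transmissions at increasing times, each sent by the receiver of the previous one. Starting from time $0$, let $U_j$ be the first time at which a chain from the source reaches $j$. Let $T_{ij}$ be the first time at which a chain from node $i$ reaches $j$, with $T_{ii}=0$. We think of $T_{ij}$ as the delivery time of a packet placed at $i$, and define
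\begin{align}
 \mu(t)&=\frac1n\sum_{i,j}\Prob(T_{ij}\leq t),\\
 R&=\frac{1}{n^2}\sum_{i,j}\E[e^{-\rho T_{ij}}]=\frac{\rho}{n}\int_0^\infty e^{-\rho t}\mu(t)\,dt. \label{eq:R}
\end{align}

\begin{lemma}\label{lem:laplace}
In every network, $F_j=\E[e^{-\rho U_j}]$ and
\begin{align}\label{eq:sandwich}
 \frac{R}{1+\rho}\leq F\leq\frac{R}{\rho}.
\end{align}
\end{lemma}

\begin{Proof}
In steady state, the time $Y$ since the last change at the source is exponential with rate $\rho$ and independent of the transmissions. Node $j$ is fresh if and only if a chain from the source has reached it within this period. Hence, $F_j=\Prob(U_j\leq Y)=\E[e^{-\rho U_j}]$.

The first transmission of the source occurs after an exponential time of rate $1$ and goes to a uniformly chosen node. Using only this transmission, we get $F_j\geq\frac{1}{(1+\rho)n}\sum_i\E[e^{-\rho T_{ij}}]$. On the other hand, $U_j$ is the minimum, over all transmissions of the source, of the time $\tau$ at which a chain starting with that transmission reaches $j$. Thus, $e^{-\rho U_j}$ is at most the sum of the terms $e^{-\rho\tau}$. This sum has mean $\int_0^\infty e^{-\rho t}dt\cdot\frac1n\sum_i\E[e^{-\rho T_{ij}}]$. Averaging both bounds over $j$ gives (\ref{eq:sandwich}).
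\end{Proof}

Let $\Lambda=(\lambda_{ij})$. The mean number of chains of length $\ell$ from $i$ to $j$ in $[0,t]$ is $\frac{t^\ell}{\ell!}(\Lambda^\ell)_{ij}$. This gives the standard path counting bound \cite{Fill93, Martinsson18}
\begin{align}\label{eq:count}
 \Prob(T_{ij}\leq t)\leq(e^{t\Lambda})_{ij},\qquad \mu(t)\leq\min\{e^t,n\}.
\end{align}
For lower bounds, we use the following lemma.

\begin{lemma}\label{lem:growth}
Suppose that a packet starts at one node of a set, and that whenever $j<k$ nodes of the set hold it, another one receives it at rate at least $\alpha j(1-\frac jk)$. Then, for $1\leq K\leq\lceil k/2\rceil$, the mean time until $K$ nodes of the set hold it is at most $(\log K+2)/\alpha$.
\end{lemma}

\begin{Proof}
The mean time is at most $\frac1\alpha\sum_{j=1}^{K-1}\big(\frac1j+\frac1{k-j}\big)$. The terms $\frac1j$ add up to at most $1+\log K$, and the others to at most $\frac{K-1}{k-K+1}\leq1$.
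\end{Proof}

For $0\leq x\leq1$, let $\mathcal C_x$ be the set of concave functions $\phi$ on $(0,\infty)$ such that
\begin{align}\label{eq:class}
 \min\{\rho,1\}\leq\phi(\rho)\leq1-x(1-\rho)^+ .
\end{align}
Theorem~\ref{thm:necessary} gives the restrictions on a scaling law. We show in Section~\ref{sect:symmetric} that there are no others when the degree tends to infinity.

\begin{theorem}\label{thm:necessary}
Every scaling law belongs to $\mathcal C_0$. If the networks are $d$-regular and $\frac{\log d}{\log n}\to x$, then it belongs to $\mathcal C_x$. For $\rho\geq1$, every sequence of networks has $F=n^{-1+o(1)}$.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:laplace}, $F(\rho)=\E[e^{-\rho U_J}]$ for a uniformly chosen node $J$. H\"older's inequality shows that $\log F$ is convex in $\rho$, so $\phi$ is concave. The terms with $i=j$ give $R\geq\frac1n$. Together with (\ref{eq:R}), (\ref{eq:sandwich}) and (\ref{eq:count}), this yields
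\begin{align}
 \frac1{1+\rho}\leq nF&\leq\int_0^\infty e^{-\rho t}\min\{e^t,n\}\,dt\nonumber\\
 &\leq n^{(1-\rho)^+}\Big(\log n+\frac1\rho\Big),
\end{align}
which proves the first and last claims.

In a $d$-regular network, a set of $j$ nodes sends to its complement at rate at least $j(d+1-j)/d$. Thus, Lemma~\ref{lem:growth} applies with $k=d+1$, $\alpha=1$ and $K=\lceil k/2\rceil$. By Jensen's inequality, $nR\geq Ke^{-\rho(\log K+2)}\geq e^{-2}(d/2)^{1-\rho}$ for $\rho<1$. This gives the upper bound in (\ref{eq:class}).
\end{Proof}

\section{Freshness in Networks of\\ Gossiping Clusters}\label{sect:cluster}
In the clustered networks of \cite{BBU21}, each cluster is fed by a cluster head, and the clusters do not communicate. In this section, we keep the uniform source of Section~\ref{sect:arbitrary} and let the end-nodes gossip across clusters.

There are $m$ clusters of $k\geq2$ nodes each, so $n=mk$. Every node of cluster $u$ sends to cluster $v\neq u$ at total rate $w_{uv}$, divided in any way among the nodes of $v$. It divides its remaining rate $1-\sum_vw_{uv}$ equally among the other nodes of $u$. Let $W=(w_{uv})$, with zero diagonal, and let $\delta=\max_u\sum_vw_{uv}$. For $\delta<1$, we define
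\begin{align}\label{eq:Phi}
 G=\sum_{\ell\geq0}W^\ell,\qquad \Phi=\frac1{m^2}\sum_{u,v}\Big(\frac{G_{uv}}{k}\Big)^{\rho}.
\end{align}
A single cluster has $\Phi=n^{-\rho}$, which is the law found in \cite{BBU21} for $\rho<1$. Theorem~\ref{thm:cluster} shows that the same power $\rho$, applied to each entry of $G=(I-W)^{-1}$, gives the freshness exponent of the entire network.

\begin{theorem}\label{thm:cluster}
For every $\epsilon\in(0,1)$ there is a $\delta_0>0$, depending only on $\epsilon$, with the following property. If $\delta\leq\delta_0$ and every nonzero $w_{uv}$ is at least $\frac1{2k}$, then for all $0<\rho\leq1$,
\begin{align}\label{eq:cluster}
 \frac{e^{-6}}{4}\,\Phi^{1+\epsilon}\leq F\leq\frac{12}{\epsilon\rho}\,\Phi^{1-\epsilon}.
\end{align}
In particular, $F=n^{o(1)}\Phi$ for fixed $\rho\leq1$ along any sequence of such networks with $n\to\infty$ and $\delta\to0$.
\end{theorem}

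\begin{Proof}
Let $\eta=\epsilon/3$. Choose $\theta_0\geq8/\eta$ such that $e^{-\eta\theta_0}\leq\eta/3$, and then choose $\delta_0$ such that
\begin{align}\label{eq:delta}
 \delta_0\leq\frac\eta3,\qquad \delta_0^\eta\leq\frac\eta2,\qquad \delta_0e^{\theta_0}\leq\frac13 .
\end{align}
The rows of $W^\ell$ sum to at most $\delta^\ell$, so $G_{uv}\leq2\leq k$. For a node $i$ in cluster $u$, let $R_{iv}=\frac1k\sum_{j\in v}\E[e^{-\rho T_{ij}}]$. We show that
\begin{align}\label{eq:pair}
 \frac{e^{-6}}{2}\Big(\frac{G_{uv}}k\Big)^{\rho(1+\epsilon)}\leq R_{iv}\leq\frac{12}{\epsilon}\Big(\frac{G_{uv}}k\Big)^{\rho(1-\epsilon)}.
\end{align}
Since $R$ is the average of the $R_{iv}$, (\ref{eq:cluster}) then follows from Jensen's inequality and (\ref{eq:sandwich}). The last claim follows because $\frac1n\leq\Phi\leq1$, where the lower bound comes from $G_{uu}\geq1$.

We start with the upper bound in (\ref{eq:pair}). Every node of $u$ sends to cluster $v$ at total rate at most $(I+W)_{uv}$. By induction, $\sum_{j\in v}(\Lambda^\ell)_{ij}\leq((I+W)^\ell)_{uv}$, and hence $\sum_{j\in v}(e^{t\Lambda})_{ij}\leq e^t(e^{tW})_{uv}$. We have $t^\ell/\ell!\leq e^{\eta t}\eta^{-\ell}$ and
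\begin{align}
 (W^\ell)_{uv}\leq\min\{G_{uv},\delta^\ell\}\leq G_{uv}^{1-\eta}\delta^{\eta\ell}.
\end{align}
Summing over $\ell$ and using (\ref{eq:delta}) gives $(e^{tW})_{uv}\leq2e^{\eta t}G_{uv}^{1-\eta}$. Then, by (\ref{eq:count}),
\begin{align}
 \frac1k\sum_{j\in v}\Prob(T_{ij}\leq t)\leq\min\Big\{1,\,2e^{(1+\eta)t}\Big(\frac{G_{uv}}k\Big)^{1-\eta}\Big\}.
\end{align}
We apply $\min\{1,y\}\leq y^s$ with $s=\frac{\rho}{1+2\eta}\leq1$, and integrate against $\rho e^{-\rho t}$. Since $\rho-s(1+\eta)=s\eta$, we obtain
\begin{align}
 R_{iv}\leq\frac{2(1+2\eta)}{\eta}\Big(\frac{G_{uv}}k\Big)^{s(1-\eta)}.
\end{align}
The constant is at most $12/\epsilon$, and $s(1-\eta)\geq\rho(1-\epsilon)$.

For the lower bound, we fix $v$, write $g(u)=G_{uv}$, and assume $g(u)>0$. We move the packet toward $v$ in stages. In each stage, it multiplies inside its current cluster until a useful transmission out of the cluster becomes likely. A similar idea is used for high-dimensional lattices in \cite{Dhar88}.

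Suppose that a stage starts at a node of a cluster $u\neq v$. Let $w(\theta)$ be the sum of $w_{uu'}$ over the clusters $u'$ with $g(u')\geq e^\theta g(u)$. Since $G=I+WG$,
\begin{align}\label{eq:level}
 1=\sum_{u'}w_{uu'}\frac{g(u')}{g(u)}=\int_{-\infty}^{\infty}e^\theta w(\theta)\,d\theta .
\end{align}
There is a $\theta\geq\theta_0$ with $w(\theta)\geq e^{-(1+\eta)\theta}$. Otherwise, the integral in (\ref{eq:level}) would be at most $\delta e^{\theta_0}+e^{-\eta\theta_0}/\eta\leq\frac23$. Fix this $\theta$, and let $w=w(\theta)$ and $K=\lceil\frac1{4w}\rceil$. Since $w$ is positive, our assumption gives $w\geq\frac1{2k}$, so $K\leq\lceil k/2\rceil$. Since $w\leq\delta$, we also have $K\leq1/w$.

We wait until gossip inside $u$ has brought the packet to $K$ nodes, to which Lemma~\ref{lem:growth} applies with $\alpha=1-\delta$. We then wait until one of these nodes sends to a cluster $u'$ with $g(u')\geq e^\theta g(u)$, which takes mean time $\frac1{Kw}\leq4$. The mean length of the stage is therefore at most
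\begin{align}
 \frac{(1+\eta)\theta+2}{1-\delta}+4\leq(1+2\eta)\theta+8\leq(1+\epsilon)\theta .
\end{align}
If $u'\neq v$, the next stage starts from the receiving node. Each stage increases $\log g$ by at least its own $\theta$, so no cluster is repeated and the stages end in $v$. By the strong Markov property and induction over decreasing values of $g$, the mean time to reach $v$ from $u$ is at most $(1+\epsilon)\log(2/g(u))$.

Let $\tau$ be the time at which $\lceil k/2\rceil$ nodes of $v$ hold the packet. One more application of Lemma~\ref{lem:growth} gives
\begin{align}\label{eq:tau}
 \E[\tau]\leq(1+\epsilon)\log\frac{k}{G_{uv}}+6 .
\end{align}
Finally, $R_{iv}\geq\frac12\E[e^{-\rho\tau}]\geq\frac12e^{-\rho\E[\tau]}$, which proves (\ref{eq:pair}).
\end{Proof}

The condition on the nonzero $w_{uv}$ says that cluster $u$ as a whole sends to each adjacent cluster at rate at least $\frac12$. It cannot simply be removed. Take $m=k$ and $w_{uv}=k^{-3}$ for all $u\neq v$. Then $\Phi\geq k^{-4\rho}$. However, a packet leaves its cluster at rate at most $\frac1k$, so $F=O(\frac1k)$, which is polynomially smaller when $\rho<\frac14$.

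\section{Sample Freshness Evaluations}\label{sect:examples}
We now apply Theorem~\ref{thm:cluster} to a family of symmetric networks. Let $H_1,\dots,H_p$ be connected vertex-transitive graphs with degrees $\Delta_1,\dots,\Delta_p$, and let $b_1,\dots,b_p\leq k$ be odd positive integers. In the \emph{product network}, the clusters are the tuples $u=(u_1,\dots,u_p)$ with $u_i\in H_i$, and the nodes are the pairs $(c,u)$ with $c\in\Z_k$. Distinct nodes of the same cluster are neighbors. In addition, $(c,u)$ and $(c',v)$ are neighbors if $u$ and $v$ differ only in one coordinate $i$, the vertices $u_i$ and $v_i$ are adjacent in $H_i$, and $c-c'\in\{0,\pm1,\dots,\pm\frac{b_i-1}2\}$.

This network is connected and symmetric, with degree $d=k-1+\sum_ib_i\Delta_i$. It has the form of Section~\ref{sect:cluster}, with $w_{uv}=b_i/d$ for clusters that are adjacent in coordinate $i$. Each node spends the rate $z_i=b_i\Delta_i/d$ on coordinate $i$, and $\delta=\sum_iz_i$. If $\delta\leq\frac12$, then $d\leq2k$, so every nonzero $w_{uv}$ is at least $\frac1{2k}$.

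We use two standard graphs as factors, each with integer parameters $q\geq2$ and $h$. The \emph{digit graph}, a base $q$ version of the Chord topology \cite{Stoica01}, has vertex set $\Z_{q^h}$ with $h\geq1$. Two vertices are adjacent if they differ by $\pm cq^j$ with $1\leq c<q$ and $0\leq j<h$. Its degree lies between $h(q-1)$ and $2hq$. The \emph{wrapped butterfly} \cite{Leighton92} has vertex set $(\Z_q)^h\times\Z_h$ with $h\geq3$. It joins $(y,j)$ to $(y',j+1)$ whenever $y$ and $y'$ agree outside coordinate $j$, and its degree is $2q$.

\begin{theorem}\label{thm:product}
Fix $p$ and $0<\rho\leq1$. Consider product networks in which each $H_i$ is a digit graph or a wrapped butterfly with parameters $q_i$ and $h_i$. If $n\to\infty$ and $\delta\to0$, then
\begin{align}\label{eq:product}
 \log(nF)=\;&(1-\rho)\log k+\sum_{i=1}^ph_i\log^+\!\big(z_i^\rho q_i^{1-\rho}\big)\nonumber\\
 &+O\Big(\sum_{i=1}^ph_i\Big)+o(\log n).
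\end{align}
\end{theorem}

\begin{Proof}
Let $P$ be the transition matrix of the simple random walk on one factor, and fix a vertex $o$. Both graphs have the following two properties:
\begin{itemize}
\item[(a)] At least $(q/2)^h$ vertices $v$ have $(P^h)_{ov}\geq(6q)^{-h}$.
\item[(b)] At most $4^{h+\ell}q^{\min\{\ell,h\}}$ vertices $v$ have $(P^\ell)_{ov}>0$.
\end{itemize}
In the butterfly, $h$ forward steps reach each of $q^h$ vertices with probability $(2q)^{-h}$. There are $(2q)^\ell$ walks of length $\ell$ and $hq^h$ vertices, which gives (b). In the digit graph, each of the $(q-1)^h$ displacements with no zero digit is reached by at least $h!$ walks of length $h$, and $h!/(2hq)^h\geq(2eq)^{-h}$. The endpoint of a walk of length $\ell$ is determined by a multiset of $\ell$ digit positions and by $\ell$ signed digits. There are at most $2^{h+\ell}(2q)^\ell$ such choices and $q^h$ vertices, which gives (b).

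Define $Z(z)=\sum_v\big(\sum_\ell z^\ell(P^\ell)_{ov}\big)^\rho$ and $y=z^\rho q^{1-\rho}$. The terms $\ell=0$ and $\ell=h$, together with (a), give $Z(z)\geq\max\{1,(y/12)^h\}$. By subadditivity and concavity of the power $\rho$, together with (b),
\begin{align}
 Z(z)&\leq\sum_\ell z^{\rho\ell}\sum_v\big((P^\ell)_{ov}\big)^\rho\nonumber\\
 &\leq\sum_\ell4^{h+\ell}z^{\rho\ell}q^{(1-\rho)\min\{\ell,h\}}.
\end{align}
Each term with $\ell\leq h$ is at most $16^h\max\{1,y\}^h$, and the later terms form a geometric sequence with ratio $4z^\rho$. Thus, whenever $z^\rho\leq\frac18$,
\begin{align}\label{eq:factor}
 \log Z(z)=h\log^+y+O(h).
\end{align}

Now let $P_i$ and $Z_i$ refer to $H_i$, and fix a cluster $u$. A walk on the clusters is an interleaving of walks on the factors, so
\begin{align}
 G_{uv}=\sum_{\ell_1,\dots,\ell_p}\binom{\ell_1+\dots+\ell_p}{\ell_1,\dots,\ell_p}\prod_{i=1}^pz_i^{\ell_i}(P_i^{\ell_i})_{u_iv_i}.
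\end{align}
The multinomial coefficient lies between $1$ and $p^{\ell_1+\dots+\ell_p}$. Therefore,
\begin{align}
 \prod_iZ_i(z_i)\leq\sum_vG_{uv}^\rho\leq\prod_iZ_i(pz_i).
\end{align}
By symmetry, $n\Phi=k^{1-\rho}\sum_vG_{uv}^\rho$. The result follows from (\ref{eq:factor}) and Theorem~\ref{thm:cluster}.
\end{Proof}

As a first example, take digit graphs with $h_i=b_i=1$ and $q_i=\lceil k^{r_i}\rceil$, where $0<r_i<1$ are fixed and $k\to\infty$. The nodes form a $k\times q_1\times\dots\times q_p$ array, and each node gossips uniformly with all nodes that differ from it in exactly one coordinate. Here, $z_i^\rho q_i^{1-\rho}$ has order $k^{r_i-\rho}$, so the scaling law is
\begin{align}\label{eq:array}
 \phi(\rho)=\frac{\min\{\rho,1\}+\sum_i\min\{\rho,r_i\}}{1+\sum_ir_i}.
\end{align}
Each side of the array contributes its own transition, at $\rho=r_i$.

As a second example, compare the arrays with $(r_1,r_2)=(\frac12,\frac12)$ and $(r_1,r_2)=(\frac14,\frac34)$. Both have $n\sim k^2$ nodes and degree $d\sim\sqrt n$. They also have asymptotically the same average version age, which equals $\rho\,\E[U_j]$ by \cite{Maranzatto24}. To see this, note that $G_{uv}\geq d^{-2}$, and that a node receives a packet in bounded mean time once half of its cluster holds it. Thus, (\ref{eq:tau}) gives $\E[U_j]\leq(3+o(1))\log k$. Jensen's inequality and (\ref{eq:array}) give the matching bound $\E[U_j]\geq-4\log F(\frac14)=(3+o(1))\log k$. Yet at $\rho=\frac12$, the freshness is $n^{-3/4+o(1)}$ in the first array and $n^{-5/8+o(1)}$ in the second. Size, degree and version age together do not determine the freshness exponent.

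\section{Scaling Laws in Symmetric\\ Gossip Networks}\label{sect:symmetric}

\subsection{Networks of Growing Degree}
Theorem~\ref{thm:main} is the converse of Theorem~\ref{thm:necessary}. We prescribe an approximate size $N$ and an approximate degree $D(N)$.

\begin{theorem}\label{thm:main}
Let $D(N)\to\infty$ with $\frac{\log D(N)}{\log N}\to x\in[0,1]$, and let $\phi\in\mathcal C_x$. Then there are connected symmetric networks, indexed by $N$, with $n=N^{1+o(1)}$ nodes, degree $(1+o(1))D(N)$, and scaling law $\phi$. If $\frac{D(N)}{\log N}\to\infty$, these networks can be chosen to be circulant.
\end{theorem}

\begin{Proof}
We first treat the piecewise linear laws
\begin{align}\label{eq:piecewise}
 1-\phi(\rho)=x(1-\rho)^++\sum_{i=1}^pa_i(r_i-\rho)^+,
\end{align}
where $p\geq0$, $a_i>0$, the $r_i\in(0,1)$ are distinct, and $x+\sum_ia_ir_i=1$.

Write $D=D(N)$. For the first claim, we use butterflies and set $\sigma=\min\{\log N,\sqrt D\}$. For the second, we use digit graphs and set $\sigma=\min\{\log N,\sqrt{D/\log N}\}$. In both cases, $\sigma\to\infty$. By the prime number theorem, we can choose primes $k\sim D$ and $q_i\sim\sigma^{r_i}$, and these are distinct for large $N$. Let
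\begin{align}
 h_i=\Big\lceil\frac{a_i\log N}{\log\sigma}\Big\rceil,\qquad \beta_i=\frac{kq_i}{\sigma\Delta_i}.
\end{align}
Then $h_i\to\infty$, $h_i=o(\log N)$, and $h_i\log\sigma\sim a_i\log N$. We have $\beta_i=\frac{k}{2\sigma}$ for butterflies, and $\frac{k}{2\sigma h_i}\leq\beta_i\leq\frac{2k}\sigma$ for digit graphs. In both cases, $\beta_i\to\infty$ and $\beta_i=o(k)$. We let $b_i$ be an odd integer nearest to $\beta_i$.

In the resulting product network, $b_i\Delta_i\sim k\sigma^{r_i-1}=o(k)$. Hence, $d\sim k\sim D$ and $z_i\sim\sigma^{r_i-1}\to0$. Its size satisfies
\begin{align}
 \log n=\log k+\sum_ih_i\log q_i+o(\log N)\sim\log N,
\end{align}
because $x+\sum_ia_ir_i=1$. Since $z_i^\rho q_i^{1-\rho}\sim\sigma^{r_i-\rho}$, Theorem~\ref{thm:product} gives (\ref{eq:piecewise}) for $\rho\leq1$, and Theorem~\ref{thm:necessary} gives it for $\rho>1$. With digit graphs, adjacency is invariant under translations of $\Z_k\times\prod_i\Z_{q_i^{h_i}}$. This group is cyclic by the Chinese remainder theorem, so the network is circulant.

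Next, let $\phi\in\mathcal C_x$ be arbitrary, and define $\psi(\rho)=1-\phi(\rho)-x(1-\rho)^+$. This function is convex on $(0,1]$, lies between $0$ and $1-x$, and vanishes on $[1,\infty)$. It is therefore convex on $(0,\infty)$. For $J\geq2$, we interpolate $\rho\mapsto\psi(\rho+\frac1J)$ linearly between the multiples of $\frac1J$ in $[0,\infty)$. The interpolant is convex and vanishes for $\rho\geq1-\frac1J$, so it equals
\begin{align}\label{eq:interp}
 \sum_{i=1}^{J-1}a_i\Big(\frac iJ-\rho\Big)^+
\end{align}
for some $a_i\geq0$. Its value at $0$ is $\sum_ia_i\frac iJ=\psi(\frac1J)\leq1-x$. We increase $a_1$ until equality holds, which changes (\ref{eq:interp}) only for $\rho<\frac1J$, and we discard the zero terms. This produces laws $\phi_J$ of the form (\ref{eq:piecewise}) with $\phi_J\to\phi$ pointwise.

Finally, enumerate the positive rationals. By the first part, there is an increasing sequence $N_J$ such that, for $N\geq N_J$, the network built for $\phi_J$ has the following properties. The ratios $\frac{\log n}{\log N}$ and $\frac dD$ are within $\frac1J$ of $1$, and $-\frac{\log F}{\log n}$ is within $\frac1J$ of $\phi_J$ at the first $J$ rationals. We use this network for $N_J\leq N<N_{J+1}$. Then $-\frac{\log F}{\log n}\to\phi$ at every positive rational. Since $F$ is monotone in $\rho$ and $\phi$ is continuous, the convergence holds at every $\rho>0$.
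\end{Proof}

Theorems~\ref{thm:necessary} and~\ref{thm:main} show that the set of all scaling laws is exactly $\mathcal C_0$. For example, there are circulant networks with freshness $n^{-\sqrt\rho+o(1)}$ for all $\rho\leq1$, and circulant networks whose exponent has a corner at every rational $\rho$ in $(0,1)$.

The two theorems also delimit the observation of \cite{BBU21} that freshness benefits from connectivity. For $\rho<1$, degree $d$ guarantees a gain of order $d^{1-\rho}$ over the ring, and up to a factor $n^{o(1)}$ it guarantees nothing more. On the other hand, a symmetric network of degree about $\log\log n$ can have the exponent of the fully connected network for all $\rho$.

The assumption $D(N)\to\infty$ is needed. In a $d$-regular network with fixed $d\geq2$, the $j$ holders of a packet contain the $j-1$ links that delivered it. Hence, $\mu'\leq\mu-\frac{\mu-1}d$ and $\mu(t)\leq2e^{(1-1/d)t}$. This forces $\phi(\rho)=1$ for $\rho>1-\frac1d$.

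\subsection{Sparse Circulant Networks}
Theorem~\ref{thm:circulant} shows that $\log n$ is the correct order for the degree condition on circulant networks.

\begin{theorem}\label{thm:circulant}
Circulant networks of degree $d=o(\log n)$ have $F=n^{-1+o(1)}$ for every $\rho>0$.
\end{theorem}

\begin{Proof}
Let $t_0=\frac1\rho\log n$ and $L=\lceil e^2t_0\rceil$. The endpoint of a walk depends only on the multiset of its steps. Thus, at most $\binom{L+d}{d}\leq(e(1+L/d))^d=n^{o(1)}$ nodes lie within $L$ hops of a given node. The mean number of longer chains from this node in $[0,t_0]$ is $\sum_{\ell>L}t_0^\ell/\ell!\leq\sum_{\ell>L}e^{-\ell}\leq1$. Hence, $\mu(t_0)=n^{o(1)}$. By (\ref{eq:R}) and (\ref{eq:sandwich}), $nF\leq(\mu(t_0)+ne^{-\rho t_0})/\rho=n^{o(1)}$. The bound $nF\geq\frac1{1+\rho}$ holds in every network.
\end{Proof}

\subsection{Freshness at the Last Transition}
For a scaling law $\phi$, let $\rho_c=\inf\{\rho>0:\phi(\rho)=1\}$. Gossip improves the exponent exactly when $\rho<\rho_c$. By Theorem~\ref{thm:main}, $\rho_c$ can be any number in $[0,1]$. The fully connected network has $\rho_c=1$, and there $nF$ grows like $\log n$ \cite{BBU21}. Theorem~\ref{thm:threshold} shows that symmetry forces $nF$ to diverge at $\rho_c$. The argument follows the classical lower bound on the susceptibility of self-avoiding walks \cite{Madras93}.

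\begin{theorem}\label{thm:threshold}
If a sequence of symmetric networks has a scaling law with $\rho_c>0$, then $nF(\rho_c)\to\infty$, and for $\rho>\rho_c$,
\begin{align}\label{eq:threshold}
 \liminf_{n\to\infty}\,nF(\rho)\geq\frac1{\rho-\rho_c}.
\end{align}
\end{theorem}

\begin{Proof}
By symmetry, each holder of a packet at time $s$ reaches $\mu(t)$ nodes on average, itself included, during the next $t$ time units. Hence, $\mu(s+t)\leq\mu(s)\mu(t)$. Fix $t>0$, and suppose that $\mu(t)\leq e^{\gamma t}$ along a subsequence, for some $0<\gamma<\rho_c$. Then $\mu(s)\leq e^{\gamma(s+t)}$ for all $s$, so $nF(\rho)$ is bounded along this subsequence for $\gamma<\rho<\rho_c$. This contradicts $\phi(\rho)<1$. Thus, $\liminf\mu(t)\geq e^{\rho_ct}$ for every $t$.

Condition on the transmissions among the nodes. The number of source transmissions that reach node $j$ by time $t$ is then a Poisson variable. Its mean $X$ satisfies $\E[X]=\frac1n\int_0^t\mu(s)ds$ by symmetry. Also, $X\leq tV/n$, where $V$ is the number of nodes $i$ with $T_{ij}\leq t$. When we explore these nodes backward in time from $j$, their number grows at a rate no larger than the number itself, since each node receives gossip at total rate $1$. Thus, $V$ is dominated by a geometric variable with mean $e^t$, and $\E[V^2]\leq2e^{2t}$. Using $1-e^{-X}\geq X-X^2/2$, we get
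\begin{align}
 n\Prob(U_j\leq t)\geq\int_0^t\mu(s)\,ds-\frac{t^2e^{2t}}{n}.
\end{align}
Since $F=\int_0^\infty\rho e^{-\rho t}\Prob(U_j\leq t)dt$, Fatou's lemma gives $\liminf nF\geq\int_0^\infty e^{-(\rho-\rho_c)s}ds$. This proves both claims.
\end{Proof}

By (\ref{eq:count}), every network has $nF\leq\frac1{\rho-1}$ for $\rho>1$, so the fully connected network attains (\ref{eq:threshold}). Theorem~\ref{thm:threshold} fails without symmetry. Let $k=\lceil n^{3/4}\rceil$ nodes be fully connected and let the others be isolated. For fixed $\rho<1$, (\ref{eq:count}) and Lemma~\ref{lem:growth} show that $nF$ has order $1+k^{2-\rho}/n$. Hence, $\rho_c=\frac23$, but $nF(\rho_c)$ stays bounded.

\section{Conclusion}
We determined the exponents that binary freshness can have under Poisson gossip with a uniform source and equal rate limits. They are the concave functions between the exponents of the fully connected network and the ring. For regular networks of growing degree, the degree adds one linear constraint, and vertex-transitivity adds none. The networks that attain these laws consist of fully connected clusters with weak gossip between them, and their exponent is obtained from one matrix inverse. Our classification is up to factors $n^{o(1)}$, and Theorem~\ref{thm:threshold} shows that symmetry does matter at finer scales. We have not classified the laws of symmetric networks of a fixed degree, or those of circulant networks of degree $\Theta(\log n)$.

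\end{document}
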